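\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\SG}{\mathsf{SG}}
\newcommand{\snr}{\overline{\mathsf{SNR}}}
\newcommand{\mis}{\mathcal{M}(\hat y,y)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{A Short Proof of the Mislabeling Bound for\\ Factor Adjusted Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
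This paper revisits the clustering of high-dimensional mixtures whose coordinates share a few latent factors. Tang, Jana and Fan showed that removing the leading principal components and then running spectral clustering gives a mislabeling rate that is exponentially small in the signal-to-noise ratio. Their proof combines covariance concentration, eigenspace perturbation and the leave-one-out theory of Zhang and Zhou. We give a short, self-contained proof. One matrix identity handles the removal of the factors, and one eigenvector equation handles the clustering. Beyond these we use only Weyl's inequality, Markov's inequality and a union bound over a net. The argument needs only $n\ge d$ samples in dimension $d$, and no bound on the norm or condition number of the loading matrix.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Spectral clustering groups observations after projecting them onto their leading principal components. When the measurements share strong latent factors, those components describe the factors and may say nothing about the groups. The Factor Adjusted Spectral Clustering (FASC) algorithm of \citet{TJF} therefore estimates the factor space and projects it out first. Their main theorem says that FASC mislabels an expected fraction of at most $\exp(-c\cdot\snr)$ of the points, where $\snr$ is the signal-to-noise ratio of the mixture without factors. Once $\snr$ exceeds a multiple of $\log n$, it recovers every label.

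The existing proof has two long parts. The first compares the sample, population and true factor spaces. It uses three applications of a truncated matrix Bernstein inequality, an auxiliary covariance matrix, two applications of the Davis--Kahan theorem, and a separate argument for isotropic noise. The second is imported from \citet[Theorem 3.1]{ZZ}, and rests on their perturbation theory for leave-one-out singular subspaces.

To see why less is needed, write the data matrix as $X=BF+Z$, where $B$ holds the loadings, $F$ the factors, and $Z$ the centroids and noise. Let $Q$ be the projection applied by FASC. Suppose that $FF^\tp=I$, $ZF^\tp=0$ and $B^\tp Z=0$. Then $XX^\tp=BB^\tp+ZZ^\tp$ is a sum of matrices with orthogonal ranges. Hence $QB=0$ as soon as $\|Z\|<\sigma_{\min}(B)$, however ill-conditioned $B$ is. A one-line identity makes this observation stable, and it bounds $\|QB\|$ directly from the sample.

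Our proof is simpler in three ways. Firstly, the identity replaces all covariance estimation, and it treats isotropic and general noise together. Secondly, the clustering step is proved from scratch: a few lines on the eigenvector equation replace the leave-one-out subspace theory. Thirdly, both steps are deterministic, so one tail bound and a few second moments supply all the probability. Several of the original hypotheses turn out to be unnecessary. We also make explicit three points that the original statement leaves unspecified, and show that the statement is false without them (Remark~\ref{rmk:reading}).

Sections~\ref{sec:setup} and~\ref{sec:method} recall the model and the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:sketch} outlines the argument. The complete proof is in Appendices~\ref{app:details} and~\ref{app:technical}. Appendix~\ref{app:examples}, which the proof does not use, contains the counterexamples.

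\subsection{Related works}

Exponential mislabeling rates for spectral clustering were obtained by \citet{LZZ} for isotropic Gaussian mixtures, and by \citet{AFW} and \citet{ZZ} for sub-Gaussian mixtures. From \citet{ZZ} we take the idea of testing the $i$th noise vector against the subspace computed without the $i$th point. We also take their insight that the influence of a point carries a factor proportional to its projection on the leading subspace. Their theory gives the sharp constant in the exponent and allows a growing number of clusters. The FASC theorem requires neither, and we get what it does require from the classical rank-one update equation \citep{BNS}. Our treatment of the $K$-means centers is the standard one \citep{KK,LZZ}.

For the factor step, the closest result is the bound $\|QBF\|\le2\|Z\|$ of \citet[Theorem 2]{LHZ}, which is also free of condition numbers. It does not suffice here, because $Z$ contains the centroids and is not small. Lemma~\ref{lmm:factor} instead uses the parts of $Z$ that are aligned with $B$ and $F$, as \citet{CZ} do for subspace angles. Its proof is a Sylvester-equation argument in the tradition of \citet{DK} and \citet{Wedin}.

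The plan of conditioning on one half of the sample and viewing the adjusted data as a new sub-Gaussian mixture is due to \citet{TJF}. More recently, \citet{LYZZ} studied the same model with a different estimator of the factor space, which does not need the factors to dominate. They prove a polynomial mislabeling rate, and refer to the sample splitting of \citet{TJF} for an exponential one.

\section{Problem setup}\label{sec:setup}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. Singular values $\sigma_j(\cdot)$ and eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $[n]=\{1,\dots,n\}$. A random vector $\xi\in\R^d$ belongs to $\SG_d(s^2)$ if it has mean zero and $\EE e^{\ip v\xi}\le e^{s^2\|v\|^2/2}$ for all $v$. The relation $a\lesssim a'$ means $a\le Ca'$ for a constant $C$. Unless stated otherwise, constants depend only on those in Assumptions~\ref{asmp:model}--\ref{asmp:loading} and on an upper bound for the $K$-means tolerance $\epsilon$.

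Weyl's inequality states that $|\sigma_j(A+A')-\sigma_j(A)|\le\|A'\|$. In particular, if $A$ has rank at most $m$ and $\Pi$ projects onto the top $m$ left singular vectors of $A+A'$, then
\begin{equation}\label{eq:weyl}
\|(I-\Pi)(A+A')\|=\sigma_{m+1}(A+A')\le\|A'\|.
\end{equation}

\subsection{Mixture model with factor structure}

We observe
\begin{equation}\label{eq:model}
x_i=\mu_{y_i}+Bf_i+\varepsilon_i\in\R^d,\qquad i\in[2n],
\end{equation}
with centroids $\mu_1,\dots,\mu_K$, $K\ge2$, and loading matrix $B\in\R^{d\times r}$. As in the analysis of \citet{TJF}, the labels $y_i$, factors $f_i$ and noises $\varepsilon_i$ are mutually independent. All parameters may vary with $n$.

\begin{assumption}\label{asmp:model}
For constants $c_0,c_1,K_0>0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $f_i\in\SG_r(c_1^2)$ and $\EE[f_if_i^\tp]=I_r$;
\item $\PP[y_i=j]=p_j\ge c_0$ for $j\in[K]$, and $\sum_jp_j\mu_j=0$;
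\item $\varepsilon_i\in\SG_d(\sigma^2)$ with $\sigma>0$;
\item $r,K\le K_0$.
\end{enumerate}
\end{assumption}

\paragraph{Mislabeling rate}
An estimate $\hat y$ of $y=(y_1,\dots,y_n)$ is judged by
\[
\mis=\frac1n\min_\pi\big|\{i\in[n]:\hat y_i\ne\pi(y_i)\}\big|,
\]
where $\pi$ ranges over the permutations of $[K]$.

\section{Method: Factor Adjusted Spectral Clustering (FASC)}\label{sec:method}

The algorithm of \citet{TJF} takes $r$, $K$, an embedding dimension $k$ and a tolerance $\epsilon\ge0$.
\begin{enumerate}[label=Step \arabic*.,leftmargin=*]
\item Let $\hat V_r$ hold the top $r$ eigenvectors of $\frac1n\sum_{i=n+1}^{2n}x_ix_i^\tp$. Put $Q=I-\hat V_r\hat V_r^\tp$ and $\hat u_i=Qx_i$ for $i\in[n]$.
\item Let $\hat V$ hold the top $k$ eigenvectors of $S=\frac1n\sum_{i=1}^n\hat u_i\hat u_i^\tp$.
\item Run $(1+\epsilon)$-approximate $K$-means \citep{KSS} on the points $\hat V^\tp\hat u_i$. This gives centers $\hat m_1,\dots,\hat m_K$ and nearest-center labels $\hat y_i$ whose cost $\sum_i\|\hat V^\tp\hat u_i-\hat m_{\hat y_i}\|^2$ is at most $1+\epsilon$ times the minimum. Output $\hat y$.
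\end{enumerate}
Eigenvectors are always orthonormal, and ties among them are broken by a fixed rule.

\section{Theory}\label{sec:theory}

\subsection{Main results}

Let $\Gamma=\EE[\mu_{y_i}\mu_{y_i}^\tp]$ and $b=\sigma_r(B)$. Let $M$ and $U$ hold orthonormal bases of the column spaces of $\Gamma$ and $B$.

\begin{assumption}[Regularity]\label{asmp:reg}
The matrix $\Gamma$ has rank $k$. For constants $c_2,c_3,c_4>0$, we have $\lambda_k(\Gamma)\ge c_2$ and $c_3\le\|\mu_j-\mu_l\|\le c_4$ for all $j\ne l$.
\end{assumption}

\begin{assumption}[Factor loading matrix]\label{asmp:loading}
We have $n\ge d$, $b^2\ge3\|\Gamma\|$, and $\|U^\tp M\|\le\gamma_2$ for a constant $\gamma_2<1$.
\end{assumption}

Every $\mu_j$ lies in the column space of $M$, and $\|\mu_j\|=\|\sum_lp_l(\mu_j-\mu_l)\|\le c_4$. Hence $c_2\le\|\Gamma\|\le c_4^2$ and $1/b\lesssim1$. Put $\snr=\min_{j\ne l}\|\mu_j-\mu_l\|^2/\sigma^2$. The following contains \citet[Theorem 1]{TJF}.

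\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asmp:model}--\ref{asmp:loading} hold, and suppose that for a constant $\gamma$
\begin{equation}\label{eq:perp}
\frac{\|U^\tp M\|}{b}\le\gamma\Big(\sigma\vee\frac1{\sqrt{\log n}}\Big).
\end{equation}
There are constants $\gamma_0,C>0$, and constants $\bar C,c>0$ that may also depend on $\gamma$, such that the output of FASC satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma\le\gamma_0$ and $\snr>C\log n$, then $\PP[\mis=0]\to1$ as $n\to\infty$.
\item If $\bar C\le\snr\le C\log n$, then $\EE[\mis]\le\exp(-c\cdot\snr)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assumption 3(c) of \citet{TJF} gives \eqref{eq:perp} with $\gamma$ equal to their $\gamma_3$, or to their $\gamma_4$ for isotropic noise, because $\sigma_1(B)/b^2\ge1/b$. Their Assumption 3(a) gives $b^2\ge3\|\Gamma\|$. We do not use their Assumption 3(b), and $n\ge d$ replaces their $n\ge Cd(\log n)^3$.
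\end{remark}

\begin{remark}\label{rmk:reading}
The original statement does not specify the sizes of its constants $\gamma_i$, and it describes approximate $K$-means only by its cost. We have made three points explicit. Appendix~\ref{app:examples} shows that none can be dropped, even under all the other original hypotheses.
\begin{enumerate}[label=(\roman*),nosep]
\item We need $\gamma_2<1$. The original proof takes this constant to be very small.
\item Part (a) needs $\gamma$ to be a small enough constant. Part (b) holds for every $\gamma$.
\item Each point is labeled by a nearest center. This is automatic for exact $K$-means, and enforcing it never raises the cost. Its role was noted by \citet[Section 2.5]{LZZ}. It can be omitted when $\epsilon\le1/n$ (Remark~\ref{rmk:eps}).
\end{enumerate}
\end{remark}

Both parts of Theorem~\ref{thm:main} follow from one finite-sample bound.

\begin{theorem}\label{thm:finite}
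Let Assumptions~\ref{asmp:model}--\ref{asmp:loading} hold, and put $\nu=\sigma+\|U^\tp M\|/b+n^{-1/4}$. There are constants $C_*\ge1$ and $c_*>0$ such that
\[
\EE[\mis]\le C_*\big(e^{-c_*/\nu^2}+n^{-1/2}\big),\qquad
\PP[\mis\ne0]\le C_*\big(ne^{-c_*/\nu^2}+n^{-1/2}\big).
\]
\end{theorem}

\subsection{Implications for pervasive and disproportionate factor loadings}

\begin{corollary}
Let Assumptions~\ref{asmp:model}--\ref{asmp:loading} hold. Suppose that $b^2/\log n\to\infty$, or that $\|U^\tp M\|\le\sigma/\sqrt d$ and $d\to\infty$. Then both conclusions of Theorem~\ref{thm:main} hold for large $n$.
\end{corollary}

Indeed, in either case \eqref{eq:perp} eventually holds with $\gamma=\gamma_0$. The first case covers pervasive factors, where $b^2$ has order $d$, whenever $d/\log n\to\infty$. The second covers the disproportionate loadings of \citet[Section 4.4]{TJF}, whose result requires isotropic noise and $n\gtrsim d^3(\log n)^3$.

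\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

\paragraph{First phase (removing the factors):}
Solve $X=BF+Z$ for $F$ and substitute the result into $QBFF^\tp=Q(X-Z)F^\tp$. Since $Q$ commutes with $XX^\tp$, the matrix $QB$ reappears on the right with a smaller coefficient. The remaining terms have order $\nu$, so $\|QB\|\lesssim\nu$. Given $Q$, the vectors $\hat u_i$ therefore form a well-separated mixture with noise level of order $\nu$.

\paragraph{Second phase (clustering the adjusted data):}
Point $i$ is labeled correctly when its noise $e_i$ has a small inner product with each column $v$ of $\hat V$. The difficulty is that $v$ depends on $e_i$. The eigenvector equation bounds $|\ip{e_i}v|$ by the projection of $e_i$ on an independent $k$-dimensional subspace, plus a small multiple of $1+|\ip{e_i}v|$. We absorb the last term on the left, and a sub-Gaussian tail in dimension $k$ gives the exponential rate.

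\section{Conclusion}

The guarantee for FASC follows from two deterministic inequalities, each proved by finding the unknown quantity on both sides of an eigenvector relation. Bounding $QB$ directly also removes the dependence on the largest factor and the logarithms in the sample size. Like the original theorem, our result does not identify the best constant in the exponent.

\appendix

\section{Proof details of Theorems~\ref{thm:main} and~\ref{thm:finite}}\label{app:details}

We use three lemmas, all proved in Appendix~\ref{app:technical}. The first two are deterministic.

\begin{lemma}\label{lmm:factor}
Let $X=BF+Z$, where $B\in\R^{d\times r}$ has $b=\sigma_r(B)>0$, and let $U$ hold an orthonormal basis of the column space of $B$. Let $I-Q$ project onto the top $r$ left singular vectors of $X$. Then
\[
\Big(\lambda_r(FF^\tp)-\frac{\|Z\|^2}{b^2}\Big)\|QB\|\le\|ZF^\tp\|+\frac{\|Z\|\,\|U^\tp Z\|}{b}.
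\]
\end{lemma}

\begin{lemma}\label{lmm:cluster}
For each $\alpha\in(0,1)$ there is $\delta>0$, depending only on $\alpha$ and an upper bound for $\epsilon$, with the following property. Apply Steps 2 and 3 to vectors $\hat u_i=\theta_{y_i}+e_i$, $i\in[n]$. Put $T=n^{-1/2}(\theta_{y_1},\dots,\theta_{y_n})$ and $N=n^{-1/2}(e_1,\dots,e_n)$. Suppose that $\|N\|\le\delta$, that $T$ has rank $k$, and that for all $j\ne l$ in $[K]$
\begin{equation}\label{eq:alpha}
\sigma_k(T)\ge\alpha,\qquad|\{i:y_i=j\}|\ge\alpha n,\qquad\|\theta_j-\theta_l\|\ge\alpha,\qquad\|\theta_j\|\le1/\alpha.
\end{equation}
Let $V_{-i}$ hold the top $k$ eigenvectors of $S_{-i}=S-\frac1n\hat u_i\hat u_i^\tp$. Then there is a permutation $\pi$ such that $\hat y_i=\pi(y_i)$ for every $i$ with $\|V_{-i}^\tp e_i\|\le\delta$.
\end{lemma}

\begin{lemma}\label{lmm:net}
Let $G$ be a random $p\times q$ matrix with $u^\tp Gv\in\SG_1(s^2)$ for all unit vectors $u,v$. Then $\PP[\|G\|>t]\le9^{p+q}e^{-t^2/(8s^2)}$ for $t>0$. In particular, if $g_1,\dots,g_n\in\SG_d(s^2)$ are independent and $d\le n$, then $\PP[\|n^{-1/2}(g_1,\dots,g_n)\|>7s]\le e^{-n}$.
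\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume that $\nu$ is below a small constant, since otherwise both bounds are trivial for large $C_*$.

\emph{First phase.} Let $X,\Theta,F,E$ have as columns the vectors $x_i,\mu_{y_i},f_i,\varepsilon_i$ for $n<i\le2n$, each divided by $\sqrt n$. Then $X=BF+Z$ with $Z=\Theta+E$. Outside an event of probability $O(n^{-1/2})$, each label $j$ occurs between $np_j/2$ and $3np_j/2$ times in each half of the sample, and
\[
\|FF^\tp-I\|\le\tfrac14,\qquad\|\Theta F^\tp\|\le n^{-1/4},\qquad\|E\|\le7\sigma.
\]
The last bound is Lemma~\ref{lmm:net}. The others follow from Markov's inequality for second moments. Indeed, the label frequencies have variance at most $1/n$, and $FF^\tp-I$ and $\Theta F^\tp$ are averages of $n$ independent centered matrices with $\EE\|\cdot\|_{\rm F}^2\lesssim1$.

Assume that these bounds hold. Then $\Theta\Theta^\tp\preceq\frac32\Gamma$. Since $\sigma$ is small and $\|\Gamma\|\ge c_2$, we get $\|Z\|^2\le2\|\Gamma\|\le\frac23b^2$. The coefficient of $\|QB\|$ in Lemma~\ref{lmm:factor} is therefore at least $\frac34-\frac23=\frac1{12}$. On the right side of that lemma, $\|Z\|\lesssim1$ and $\|ZF^\tp\|\lesssim n^{-1/4}+\sigma$. Also $\|U^\tp Z\|\lesssim\|U^\tp M\|+\sigma$, because $\Theta=MM^\tp\Theta$. Hence
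\begin{equation}\label{eq:QB}
\|QB\|\lesssim\nu.
\end{equation}

Next we check that $Q$ keeps the centroids apart. From $QB=(QU)(U^\tp B)$ we get $\|QU\|\le\|QB\|/b\lesssim\nu$. Moreover $\|\hat V_r^\tp(I-UU^\tp)\|=\|QU\|$, since both have square $1-\sigma_r(U^\tp\hat V_r)^2$. For $v$ in the column space of $M$, it follows that
\begin{equation}\label{eq:Qv}
\|Qv\|\ge\|v\|-\|\hat V_r^\tp v\|\ge\|v\|-\|U^\tp v\|-\|QU\|\,\|v\|\ge\tfrac12(1-\gamma_2)\|v\|.
\end{equation}

\emph{Second phase.} Condition on the second half of the sample and on all labels, subject to the bounds above. For $i\in[n]$,
\[
\hat u_i=\theta_{y_i}+e_i,\qquad\theta_j=Q\mu_j,\qquad e_i=QBf_i+Q\varepsilon_i.
\]
The $e_i$ are independent and belong to $\SG_d(s^2)$, where $s^2=c_1^2\|QB\|^2+\sigma^2\lesssim\nu^2$ by \eqref{eq:QB}. Define $T$ and $N$ as in Lemma~\ref{lmm:cluster}. The columns of $T$ lie in the column space of $QM$, and
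\[
TT^\tp\succeq\tfrac12Q\Gamma Q\succeq\tfrac12c_2(QM)(QM)^\tp.
\]
By \eqref{eq:Qv}, $T$ thus has rank $k$ and \eqref{eq:alpha} holds with a constant $\alpha$. Let $\delta$ be the constant of Lemma~\ref{lmm:cluster}. Since $\nu$ is small, Lemma~\ref{lmm:net} gives $\|N\|\le7s\le\delta$ with probability at least $1-e^{-n}$. In that case
\[
n\,\mis\le L:=\big|\{i\in[n]:\|V_{-i}^\tp e_i\|>\delta\}\big|.
\]
The matrix $V_{-i}$ is independent of $e_i$, so $V_{-i}^\tp e_i\in\SG_k(s^2)$. Lemma~\ref{lmm:net} with $p=k$ and $q=1$ gives $\EE L\le n\,9^{k+1}e^{-\delta^2/(8s^2)}$. Since $\mis\le1$ and $\PP[L\ne0]\le\EE L$, adding the probabilities of the excluded events proves both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:perp} and $\sigma^2\le c_4^2/\snr$,
\[
\nu\le\frac{(1+\gamma)c_4}{\sqrt{\snr}}+\frac{\gamma}{\sqrt{\log n}}+n^{-1/4}.
\]
Take $\gamma_0=\sqrt{c_*}/4$ and $C=16(1+\gamma_0)^2c_4^2/c_*$.

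In case (a), $\nu\sqrt{\log n}\le\sqrt{c_*}/2+o(1)$. So $ne^{-c_*/\nu^2}\to0$, and Theorem~\ref{thm:finite} gives the claim.

In case (b), $n^{-1/4}\le(\log n)^{-1/2}\le(C/\snr)^{1/2}$, so $\nu^2\lesssim(1+\gamma)^2/\snr$. Also $n^{-1/2}\le\exp(-\snr/(2C))$. Theorem~\ref{thm:finite} then gives $\EE[\mis]\le2C_*\exp(-2c\cdot\snr)$ for some $c>0$. It remains to take $\bar C=c^{-1}\log(2C_*)$.
\end{proof}

\section{Technical results}\label{app:technical}

\subsection{Proof of Lemma~\ref{lmm:factor}}

Put $W=B(B^\tp B)^{-1}$. Then $\|W\|=1/b$, $W=UU^\tp W$ and $F^\tp=X^\tp W-Z^\tp W$. The projection $Q$ commutes with $XX^\tp$, so
\[
QB\,FF^\tp=QXF^\tp-QZF^\tp=(QX)(QX)^\tp\,QB\,(B^\tp B)^{-1}-QX\,Z^\tp W-QZF^\tp.
\]
By \eqref{eq:weyl}, $\|QX\|\le\|Z\|$. Taking norms gives
\[
\lambda_r(FF^\tp)\|QB\|\le\frac{\|Z\|^2}{b^2}\|QB\|+\frac{\|Z\|\,\|U^\tp Z\|}{b}+\|ZF^\tp\|,
\]
which is the claim.\qed

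\subsection{Proof of Lemma~\ref{lmm:cluster}}

Here constants depend only on $\alpha$ and the bound for $\epsilon$; note that $k\le K\le1/\alpha$. We take $\delta$ small in terms of these constants.

\emph{The projected noise.} Fix $i$ with $\|V_{-i}^\tp e_i\|\le\delta$. Let $v$ be a column of $\hat V$, with eigenvalue $\lambda$. Since $S=(T+N)(T+N)^\tp\succeq S_{-i}$, Weyl's inequality gives $\lambda\ge(\alpha-\delta)^2$ and $\lambda_{k+1}(S_{-i})\le\lambda_{k+1}(S)\le\delta^2$. The projection $R=I-V_{-i}V_{-i}^\tp$ commutes with $S_{-i}$, and on its range $\lambda I-S_{-i}$ has eigenvalues at least $\alpha^2/2$. Applying $R$ to the eigenvector equation
\[
(\lambda I-S_{-i})v=\tfrac1n\ip{\hat u_i}v\,\hat u_i
\]
therefore gives $\|Rv\|\lesssim\|\hat u_i\|\,|\ip{\hat u_i}v|/n$. Since $\|e_i\|\le\sqrt n\,\delta$ and $\|\hat u_i\|\lesssim\sqrt n$,
\[
|\ip{e_i}v|\le\|V_{-i}^\tp e_i\|+\|e_i\|\,\|Rv\|\le\delta+C\delta\big(1/\alpha+|\ip{e_i}v|\big).
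\]
For $C\delta\le\frac12$ we can absorb the last term on the left. Summing over the $k$ columns gives
\begin{equation}\label{eq:noise}
\|\hat V^\tp e_i\|\lesssim\delta.
\end{equation}

\emph{The centers.} Put $m_j=\hat V^\tp\theta_j$. By \eqref{eq:weyl} and the triangle inequality, $\|(I-\hat V\hat V^\tp)T\|\le2\delta$. At least $\alpha n$ columns of $T$ equal $\theta_j/\sqrt n$, so $\|(I-\hat V\hat V^\tp)\theta_j\|\le2\delta/\sqrt\alpha$. Hence $\|m_j-m_l\|\ge\alpha/2$ for $j\ne l$.

The true labels with centers $m_j$ have cost $n\|\hat V^\tp N\|_{\rm F}^2\le nk\delta^2$, so the output has cost at most $(1+\epsilon)nk\delta^2$. By the triangle inequality, $\sum_i\|\hat m_{\hat y_i}-m_{y_i}\|^2\lesssim n\delta^2$. Averaging over the points with $y_i=j$ gives an index $\pi(j)$ with $\|\hat m_{\pi(j)}-m_j\|\lesssim\delta$. Since the $m_j$ are separated, $\pi$ is injective, and hence a permutation.

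\emph{The labels.} We have $\hat V^\tp\hat u_i=m_{y_i}+\hat V^\tp e_i$. If \eqref{eq:noise} holds, this point is within $\alpha/8$ of $\hat m_{\pi(y_i)}$ and at least $\alpha/4$ from every other center. Its nearest-center label is therefore $\pi(y_i)$.\qed

\begin{remark}\label{rmk:eps}
Only the last sentence uses nearest-center labels. Without them, correcting a wrong label at such a point would lower the cost by at least $\alpha^2/32$. The cost exceeds the minimum by at most $\epsilon nk\delta^2$. So for $\epsilon\le1/n$ and small $\delta$, the lemma and both theorems hold for any output that meets the cost guarantee.
\end{remark}

\subsection{Proof of Lemma~\ref{lmm:net}}

This is the standard net argument \citep[Section 4.4]{Ver}. By comparing volumes, the unit spheres of $\R^p$ and $\R^q$ have $\frac14$-nets with at most $9^p$ and $9^q$ points. Approximating a top pair of singular vectors gives net points $u,v$ with $u^\tp Gv\ge\|G\|/2$. For fixed $u,v$, Markov's inequality for the exponential moment gives $\PP[u^\tp Gv>t/2]\le e^{-t^2/(8s^2)}$. A union bound proves the first claim. For $G=n^{-1/2}(g_1,\dots,g_n)$, independence gives $u^\tp Gv\in\SG_1(s^2/n)$. The second claim follows because $9^{2n}e^{-49n/8}\le e^{-n}$.\qed

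\section{Proofs for Remark~\ref{rmk:reading}}\label{app:examples}

Take $K=2$, $k=r=1$, $d=\lceil\log n\rceil$ and $\sigma=1/\log n$. For orthonormal vectors $a_1,a_2$ let
\[
x_i=s_ia_1+bf_iu+\sigma g_ia_1,\qquad u=\rho a_1+\sqrt{1-\rho^2}\,a_2,
\]
where the labels $s_i$ are uniform signs and $f_i,g_i$ are standard normal. Then $\|U^\tp M\|=\rho$ and $\snr=4(\log n)^2$, so we are in the regime of part (a). For $1.8\le b\le\log n$ and large $n$, the only hypothesis of \citet[Theorem 1]{TJF} that can fail is their Assumption 3(c). Here it reads
\[
\rho\le\gamma_2,\qquad(\rho+\sigma^2)/b\le\gamma_3/\sqrt{\log n}.
\]

\emph{(i)} Let $\rho=1$ and $b=\log n$. The condition holds for large $n$ with $\gamma_2=1$ and any $\gamma_3>0$. All the data lie on one line, so every $\hat u_i$ is zero and the output is independent of the labels.

\emph{(ii)} Let $\rho=1/\sqrt{\log n}$ and $b=1.8$. The condition holds for large $n$ with $\gamma_3=1$ and any $\gamma_2>0$. The data lie in a plane, so Step 3 clusters the numbers $w^\tp x_i$, where $w$ is the second eigenvector in Step 1. Given $w$, and after division by $w^\tp a_1$, these numbers are $s_i+\omega g_i'$. Here the $g_i'$ are independent standard normals and
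\[
\omega^2=\sigma^2+b^2(w^\tp u/w^\tp a_1)^2.
\]
Up to sign, $w$ is within $O_\PP(n^{-1/2})$ of the second eigenvector $w_0$ of the covariance matrix $b^2uu^\tp+(1+\sigma^2)a_1a_1^\tp$. Its eigenvalue $\lambda$ tends to $1$, and so does $|w_0^\tp a_1|$. Multiplying the eigenvector equation by $u^\tp$ gives $(b^2-\lambda)\,w_0^\tp u=-(1+\sigma^2)\rho\,w_0^\tp a_1$. Thus, in probability,
\[
\omega\sqrt{2\log n}\to\frac{\sqrt2\,b}{b^2-1}>1.1.
\]
Within each class the extreme values of $g_i'$ are $\pm(1+o_\PP(1))\sqrt{2\log n}$. With probability tending to one, each class therefore has points on both sides of zero, and no threshold separates the classes. The two fitted centers are distinct with probability tending to one, because the optimal cost is $o_\PP(n)$ while a single center costs at least $(1+o_\PP(1))n$. The output is then a threshold rule, so $\PP[\mis=0]\to0$.

\emph{(iii)} Let $\rho=0$ and $b=1.8$. The condition holds for large $n$ with any $\gamma_2,\gamma_3>0$. The computation in (ii) now gives $\omega=(1+o_\PP(1))/\log n$. By Theorem~\ref{thm:main} with $\epsilon=0$, the true partition is optimal with probability tending to one. Its cost is $(1+o_\PP(1))n\omega^2\to\infty$. Flipping the first label while keeping the centers adds only $O_\PP(1)$. So for any fixed $\epsilon>0$, with probability tending to one, a labeling with $\mis\ne0$ meets the cost guarantee.

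\end{document}
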